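\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tran}{^{\mathsf T}}

\begin{document}

\title{Walkman on Arbitrary Walks: The Exact Penalty Threshold\\ and Convergence to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walkman is a token-based ADMM for nonconvex composite consensus optimization. Its convergence theorem says that limit points are almost surely stationary when the token follows an ergodic Markov chain. This paper removes the probabilistic model and strengthens the conclusion. The walk is only required to visit every agent infinitely often.

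Suppose the $n$ local functions are $L$-smooth and $\ell$-semiconvex, and the regularizer is $\gamma$-semiconvex. We prove that the unmodified algorithm has only stationary limit points, along every such walk, if its constant penalty exceeds $\max\{2L,\ n\gamma+(n-1)\ell\}$. The second term is exact: every admissible penalty below it fails on a two-dimensional problem. For semialgebraic problems, that term can be dropped after almost any rescaling of the coordinates.

We then show that, along each such walk and from almost every starting point, the iterates avoid strict saddles. This holds for all strict saddles above the threshold, and for any given one at all but finitely many admissible penalties. With a nonsmooth regularizer it requires a relaxed step in general. Consequently, generic semialgebraic problems are solved to local optimality, with a penalty independent of $n$ and no bound on the time between visits.
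\end{abstract}

\section{Introduction}

Let $n\ge2$ agents, indexed by $V=\{1,\dots,n\}$ and joined by a directed graph, seek a solution of
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in\RR^p}\quad \Phi(x):=r(x)+\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Only agent $i$ has access to the smooth function $f_i$, while the possibly nonsmooth function $r$ is shared. Convexity is not assumed. A token algorithm passes a single message along a walk $i_0,i_1,\dots$, and only the holder of the message computes. Walkman, due to Mao, Yuan, Hu, Gu, Sayed and Yin \cite{walkman}, is an ADMM of this type with a constant penalty $\beta$. Their main theorem states that its limit points are almost surely stationary if the walk is an irreducible aperiodic Markov chain and $\beta$ is large enough.

When links fail or routing rules change, the walk is not such a chain. Moreover, a stationary point may be a saddle. We address both issues.

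\subsection{The literature}

One line of work keeps a model for the order of visits. Variance-reduced methods have been analyzed under Markov sampling in \cite{even,hendrikx,zhu}. Latafat, Themelis and Patrinos \cite{latafat} treat Finito/MISO, a close relative of Walkman, when the sampling probabilities are bounded below or the order is essentially cyclic. In the latter case they prove convergence of the whole sequence under the Kurdyka--{\L}ojasiewicz (KL) property. Powell and Lyu \cite{powell} only require bounded expected return times. They obtain rates in expectation, and almost sure stationarity of limit points when the search radius shrinks.

A second line allows unbounded delays. Constant step sizes are known to work for convex problems \cite{dave}. For nonconvex aggregated gradient methods, Wu et al.\ \cite{wu1,wu2} reduce the step size according to the delays.

A third line concerns saddles. Lee et al.\ \cite{lee} show that several first-order methods, including cyclic coordinate descent, avoid strict saddles from almost every starting point. Davis and Drusvyatskiy \cite{dd} extend this to damped proximal methods for nonsmooth problems. Coordinate descent with independently sampled coordinates is treated in \cite{cll1,cll2}. These proofs use a single iteration map or a random dynamical system, and an arbitrary walk provides neither.

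\subsection{Contribution}

Call a walk \emph{recurrent} if it visits every agent infinitely often. Let $L$, $\ell$ and $\gamma$ be the constants of Assumptions \ref{as:f} and \ref{as:r} below, and put
\begin{equation}\label{eq:star}
\beta^\star:=n\gamma+(n-1)\ell .
\end{equation}
For $\beta>\max\{2L,\gamma\}$ we prove the following; see also Table \ref{tab}.
\begin{enumerate}
\item If $\beta>\beta^\star$, all limit points are stationary on every recurrent walk. Under the KL property, the proximal variant converges to a single point (Theorem \ref{th:first}). For convex problems, $\beta^\star=0$.
\item If $\beta<\beta^\star$, some problem and some recurrent walk produce a nonstationary limit point (Theorem \ref{th:sharp}).
\item For semialgebraic data, the condition $\beta>\beta^\star$ is not needed for stationarity after almost any diagonal rescaling. It is also not needed on random walks with bounded expected waiting times (Theorem \ref{th:first}). The latter case contains \cite[Theorem 1]{walkman} and lowers its constants $2L+2$ and $2L^2+L+2$ to $2L$.
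\item Strict saddles are avoided on every recurrent walk (Theorem \ref{th:second}). On generic semialgebraic problems the iterates therefore converge to a local minimizer (Corollary \ref{co:min}).
\end{enumerate}
We know of no earlier saddle avoidance theorem for an incremental method under an arbitrary recurrent order.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
{\bf Work}&{\bf Order of visits}&{\bf Step parameter}&{\bf Conclusion}\\\hline\hline
Walkman \cite{walkman}&ergodic Markov chain&constant&stationarity\\
Finito/MISO \cite{latafat}&probabilities bounded below, or essentially cyclic&constant&stationarity\\
RMISO \cite{powell}&bounded expected return times&shrinking radius&stationarity\\
PIAG \cite{wu1,wu2}&unbounded delays&delay dependent&small gradients\\
Proximal methods \cite{dd}&all agents at once&constant, damped&no strict saddles\\
Coordinate descent \cite{cll2}&i.i.d.\ coordinates&constant&no strict saddles (smooth case)\\\hline
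This paper&any recurrent walk&constant&stationarity, no strict saddles\\\hline
\end{tabular}
\caption{Asymptotic guarantees for nonconvex problems.}\label{tab}
\end{table}

\subsection{Discussion}

Our basic hypothesis on the walk is the following. Without it, some $f_i$ is consulted only finitely many times.

\begin{assumption}\label{as:walk}
Every agent occurs infinitely often in $(i_k)_{k\ge0}$.
\end{assumption}

One could handle such walks by freezing the iterate until all agents have reported, which simulates a centralized method. Walkman does not wait. While some agents are absent, the others minimize a \emph{partial objective}, in which each absent function is replaced by a quadratic model. If a partial objective has a continuum of stationary points, the iterate can travel far along it with almost no descent. The threshold $\beta^\star$ is the point beyond which all partial objectives are strongly convex. For saddles, the main tool is Lemma \ref{le:window}, a descent estimate whose error term does not grow with the length of an absence.

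Several ingredients come from earlier work. Descent of the augmented Lagrangian is used in \cite{walkman}, and the bound $2L$ is that of Themelis and Patrinos \cite{tp} for nonconvex ADMM. Induction on the set of active indices goes back to the study of unrestricted products of contractions \cite{aa,ekn}. Cones defined by an indefinite quadratic form are classical in hyperbolic dynamics \cite{lew}. Our notion of strict saddle and the use of damping follow \cite{dd}. Discarding exceptional step sizes in order to pull back null sets is an idea found in \cite{mb}. The counterexample is in the spirit of the spiral valleys in \cite{ama}.

Our results are asymptotic, and we claim no better communication complexity. The case $\beta=\beta^\star$ is left open. The second-order results cover the proximal variant only, and they require that the walk not depend on the starting point.

Section \ref{sc:alg} states the iteration, Section \ref{sc:conv} proves stationarity, Section \ref{sc:second} treats saddles, and Section \ref{sc:sharp} examines the necessity of the hypotheses.

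\section{Derivation of Relaxed Walkman}\label{sc:alg}

Give agent $i$ a copy $y_i$ of $x$ and a multiplier $z_i$ for the constraint $x=y_i$. Write $s_i=(y_i,z_i)$ and $s=(s_1,\dots,s_n)$. The augmented Lagrangian is
\[
\mathcal L(x;s)=r(x)+\frac1n\sum_ih_i(x),\qquad
h_i(x):=f_i(y_i)+\langle z_i,x-y_i\rangle+\frac\beta2\|x-y_i\|^2 .
\]
Let $\prox_{g/\beta}(w)$ denote the minimizer of $g+\frac\beta2\|\cdot-w\|^2$. Then $\mathcal L(\cdot;s)$ is minimized at
\[
x(s):=\prox_{r/\beta}(\bar x),\qquad \bar x:=\frac1n\sum_i(y_i-z_i/\beta).
\]
Fix $\lambda\in(0,1]$. At step $k$, put $x^k=x(s^k)$, $i=i_k$ and $\hat x^k=y_i^k+\lambda(x^k-y_i^k)$. Only $s_i$ changes:
\begin{align}
y_i^{k+1}&=\prox_{f_i/\beta}(\hat x^k+z_i^k/\beta),\label{eq:prox}\\
z_i^{k+1}&=z_i^k+\beta(\hat x^k-y_i^{k+1}).\label{eq:dual}
\end{align}
This is the \emph{proximal variant}. The \emph{gradient variant} takes $\lambda=1$ and replaces \eqref{eq:prox} by
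\begin{equation}\label{eq:grad}
y_i^{k+1}=x^k+\big(z_i^k-\nabla f_i(y_i^k)\big)/\beta .
\end{equation}
For $\lambda=1$ these are exactly the two variants of \cite{walkman}. The usual ADMM relaxation $\lambda<1$ is needed only in Section \ref{sc:second}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Walkman with relaxation $\lambda$}
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} choose $s^0$ and load the token with the corresponding average $\bar x$.\\
\textbf{For} $k=0,1,\dots$, agent $i_k$:\\
\hspace*{1.5em}computes $x^k=\prox_{r/\beta}(\bar x)$;\\
\hspace*{1.5em}applies \eqref{eq:prox} or \eqref{eq:grad}, and then \eqref{eq:dual};\\
\hspace*{1.5em}adds $1/n$ times the change in $y_{i_k}-z_{i_k}/\beta$ to $\bar x$, and passes $\bar x$ to $i_{k+1}$.
\smallskip\hrule\medskip

Starting from $s^0=0$ needs no communication. For a general start, $\bar x$ is collected in one tour of the agents.

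\section{Convergence}\label{sc:conv}

A function $g$ is \emph{$\gamma$-semiconvex} if $g+\frac\gamma2\|\cdot\|^2$ is convex. The assumptions on the data are those of \cite{walkman}, since $\ell=L$ is always allowed.

\begin{assumption}\label{as:coer}
$\Phi$ is bounded below and coercive.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ has an $L$-Lipschitz gradient and is $\ell$-semiconvex, where $0\le\ell\le L$.
\end{assumption}
\begin{assumption}\label{as:r}
The function $r$ is proper, lower semicontinuous and $\gamma$-semiconvex, where $\gamma\ge0$.
\end{assumption}

Unless stated otherwise, Assumptions \ref{as:coer}--\ref{as:r} hold and $\beta>\max\{2L,\gamma\}$. The letters $c$ and $C$ denote positive constants that do not depend on the walk and may change from line to line. Define
\[
E(s):=\mathcal L(x(s);s),\qquad \rho_i(s):=\big(x(s)-y_i,\ z_i-\nabla f_i(y_i)\big),
\]
and write $\rho_S=(\rho_i)_{i\in S}$ and $\rho=\rho_V$. The maps $x(\cdot)$ and $\rho$ are Lipschitz because $\beta>\gamma$. For $S\subseteq V$, the \emph{partial objective} is
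\[
G_S:=r+\frac1n\sum_{i\in S}f_i+\frac1n\sum_{j\notin S}h_j .
\]
It depends only on the blocks $s_j$ with $j\notin S$, and $G_V=\Phi$. Since $0\in\partial\mathcal L(x(s);s)$ and $\|\nabla h_i-\nabla f_i\|\le C\|\rho_i(s)\|$ at $x(s)$,
\begin{equation}\label{eq:sub}
\dist\big(0,\partial G_S(x(s))\big)\le C\|\rho_S(s)\| .
\end{equation}
If $\beta>\beta^\star$ and $S\ne V$, then $G_S$ is strongly convex, with modulus
\begin{equation}\label{eq:mod}
\frac{(n-|S|)\beta-n\gamma-|S|\ell}{n}\ \ge\ \frac{\beta-\beta^\star}{n}.
\end{equation}

A state is \emph{consistent} if $z_i=\nabla f_i(y_i)$ for all $i$. We then identify it with $y\in\RR^{np}$, and $\rho_i$ with $x(s)-y_i$. In a consistent state, for all $x$,
\begin{equation}\label{eq:model}
\tfrac{\beta-L}2\|x-y_i\|^2\le h_i(x)-f_i(x)\le\tfrac{\beta+L}2\|x-y_i\|^2,
\quad\text{so}\quad 0\le E(s)-G_S(x(s))\le C\|\rho_S(s)\|^2 .
\end{equation}
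Steps \eqref{eq:prox}--\eqref{eq:dual} give $z_i^{k+1}=\nabla f_i(y_i^{k+1})$. Hence the proximal variant is consistent from the time $T$ by which every agent has made a step. We put $T=0$ if $s^0$ is consistent.

A \emph{window} $[a,b]$ consists of the states with indices $a,\dots,b$, and it \emph{uses} the set $\{i_a,\dots,i_{b-1}\}$. It is an \emph{$S$-epoch} if it uses $S$ and $[a,b-1]$ uses a smaller set. An \emph{epoch} is a $V$-epoch. For a sequence $(u^k)$, we write $\omega(a,b)=\max_{a\le k\le b}\|u^k-u^a\|$.

\begin{lemma}\label{le:descent}
For each variant there is a function $\Psi$, equal to $E$ for the proximal variant, such that along any sequence of agents and for $k\ge T$,
\[
\Psi(s^k)\ge\Phi(x^k)+c\|\rho(s^k)\|^2,\qquad
\Psi(s^k)-\Psi(s^{k+1})\ge c\big(\|s^{k+1}-s^k\|^2+\|\rho_{i_k}(s^k)\|^2\big).
\]
The constant $c$ depends only on $n,\beta,L,\lambda$. In particular, if $T<\infty$, then $(s^k)$ is bounded, $s^{k+1}-s^k\to0$ and $\rho_{i_k}(s^k)\to0$.
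\end{lemma}

The proof is in Appendix \ref{ap:descent}. Lemma \ref{le:descent} controls only the residual of the active agent. The next lemma controls the others.

\begin{lemma}\label{le:finite}
Suppose that every partial objective with $\emptyset\ne S\ne V$ has finitely many stationary points. Then $\rho(s^k)\to0$ on every recurrent walk.
\end{lemma}
\begin{proof}
We claim that for each $S\ne V$, the supremum of $\omega(a,b)$ over windows using a subset of $S$ tends to zero as $a\to\infty$. We argue by induction on $|S|$, the case $S=\emptyset$ being trivial.

Suppose the claim holds for the proper subsets of $S$, but windows $[a_m,b_m]$ using subsets of $S$ have $a_m\to\infty$ and $\omega(a_m,b_m)\ge\epsilon>0$. For large $m$ they use all of $S$. Fix $i\in S$. Any time $k$ in such a window is joined to a visit $k'$ of $i$ by a window avoiding $i$ and at most one more step. By the induction hypothesis and Lemma \ref{le:descent}, $\|s^k-s^{k'}\|$ and $\rho_i(s^{k'})$ tend to zero uniformly. Hence so does $\rho_i(s^k)$.

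Along a subsequence, the sets $\{s^k:a_m\le k\le b_m\}$ converge in Hausdorff distance to a compact set $\mathcal K$ of diameter at least $\epsilon$. It is connected because the steps tend to zero. On $\mathcal K$ the blocks outside $S$ are constant and $\rho_S=0$. So $s\in\mathcal K$ is determined by $x(s)$, and by \eqref{eq:sub} the point $x(s)$ is stationary for one fixed $G_S$. Thus $x(\mathcal K)$ is a connected set of stationary points with more than one element. This contradiction proves the claim.

Finally, apply the claim with $S=V\setminus\{i\}$ to the window from $k$ to the next visit of $i$. It gives $\rho_i(s^k)\to0$.
\end{proof}

The hypothesis of Lemma \ref{le:finite} concerns all positions of the absent agents at once. A generic linear perturbation cannot secure it, since moving those agents undoes the perturbation. A generic diagonal quadratic term does secure it.

\begin{lemma}\label{le:generic}
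Let $g$ be proper, lower semicontinuous, semiconvex and semialgebraic. For almost every $a\in\RR^p$, the set
$Z(a,w):=\{x:\ w\in\partial g(x)+\diag(a)x\}$
is finite for every $w\in\RR^p$.
\end{lemma}

The proof is in Appendix \ref{ap:generic}. The next lemma is stated abstractly because we apply it both to the iterates and to the difference of two runs.

\begin{lemma}\label{le:window}
Let $\mathcal E:\RR^{np}\to\RR$, let $\rho=(\rho_1,\dots,\rho_n)$ be Lipschitz, and let $\sigma\ge0$. Let $[a,b]$ be an epoch, and let $u^{k+1}$ differ from $u^k$ only in block $i_k$. Assume that for $a\le k<b$,
\begin{equation}\label{eq:H1}
\mathcal E(u^k)-\mathcal E(u^{k+1})\ge c\big(\|\rho_{i_k}(u^k)\|^2+\|u^{k+1}-u^k\|^2\big)-C\sigma^2 .
\end{equation}
Assume also that whenever $\emptyset\ne S\ne V$ and $u,u'$ agree outside $S$,
\begin{equation}\label{eq:H2}
\|u-u'\|^2+|\mathcal E(u)-\mathcal E(u')|\le C\big(\|\rho_S(u)\|^2+\|\rho_S(u')\|^2\big).
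\end{equation}
Then
\[
\mathcal E(u^a)-\mathcal E(u^b)\ge c'\big(\|\rho(u^a)\|^2+\omega(a,b)^2\big)-C'\sigma^2,
\]
where $c',C'>0$ depend only on $n$, $c$, $C$ and the Lipschitz constant of $\rho$.
\end{lemma}

The proof is in Appendix \ref{ap:window}. Summing \eqref{eq:H1} would give an error of order $(b-a)\sigma^2$, and the point of the lemma is that the factor $b-a$ disappears.

Recall that $\Phi$ is a \emph{KL function} if every $x^*$ with $\partial\Phi(x^*)\ne\emptyset$ admits a continuous concave $\varphi$ with $\varphi(0)=0$ and $\varphi'>0$ such that
\[
\varphi'\big(\Phi(x)-\Phi(x^*)\big)\,\dist(0,\partial\Phi(x))\ge1
\]
whenever $x$ is near $x^*$ and $\Phi(x)-\Phi(x^*)$ is positive and small. Lower semicontinuous semialgebraic functions are KL. A single $\varphi$ serves near any compact set of such points on which $\Phi$ is constant \cite[Lemma 6]{bst}.

\begin{theorem}\label{th:first}
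Let Assumptions \ref{as:coer}--\ref{as:r} hold and let $\beta>\max\{2L,\gamma\}$. Run either variant from any $s^0$, in one of the following situations.
\begin{enumerate}
\item[(a)] The walk is recurrent and $\beta>\beta^\star$.
\item[(b)] The walk is recurrent, $r$ and the $f_i$ are semialgebraic, and the data are replaced by $r(D\,\cdot)$ and $f_i(D\,\cdot)$. Here $D=\diag(d)$, and $d\in(0,1]^p$ lies outside a null set that depends only on the data and $\beta$.
\item[(c)] The walk is random, and the expected wait for any agent, given the past, is at most a constant $\bar\tau$. Every irreducible Markov chain qualifies.
\end{enumerate}
Then, almost surely in case (c), $\dist(0,\partial\Phi(x^k))\to0$, and every limit point of $(x^k,s^k)$ satisfies
\[
y_i^*=x^*,\qquad z_i^*=\nabla f_i(x^*)\quad(i\in V),\qquad 0\in\partial\Phi(x^*).
\]
In case (a), if $\Phi$ is a KL function, the proximal variant converges to a single point.
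\end{theorem}

\begin{proof}
By \eqref{eq:sub} and continuity of $\rho$, the first assertion follows once $\rho(s^k)\to0$.

\emph{Case (a).} Combine \eqref{eq:mod} with Lemma \ref{le:finite}.

\emph{Case (b).} The rescaled data satisfy the assumptions with the same constants. In the original coordinates, the stationary points of a rescaled partial objective form a set $Z(a,w)$, with $g=r+\frac1n\sum_{i\in S}f_i$ and $a_j=(n-|S|)\beta/(nd_j^2)$. Apply Lemma \ref{le:generic} for each $S$, and then Lemma \ref{le:finite}.

\emph{Case (c).} Fix $i$, and let $\nu(k)$ be the first time $j\ge k$ with $i_j=i$. Let $\mathcal F_k=\sigma(s^0,i_0,\dots,i_k)$ and $\omega_j=\|s^{j+1}-s^j\|$. By Markov's inequality the waiting times have uniformly geometric tails, so $\EE[(\nu(j)-j)^2\mid\mathcal F_j]$ is bounded by a constant depending only on $\bar\tau$. The variable $\omega_j$ is $\mathcal F_j$-measurable, and $\sum_{j\ge T}\omega_j^2\le C(\Psi(s^T)-\inf\Phi)$. Hence $\sum_{j\ge T}(\nu(j)-j)^2\omega_j^2$ has finite conditional mean given $\mathcal F_T$, and it is finite almost surely. By Cauchy--Schwarz and $\sum_{m\ge1}m^{-2}<2$,
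\[
\|s^{\nu(k)}-s^k\|^2\le2\sum_{j\ge k}(\nu(j)-j)^2\omega_j^2\to0 .
\]
Since $\rho_i(s^{\nu(k)})\to0$, we get $\rho_i(s^k)\to0$.

\emph{Convergence to a point.} We apply Lemma \ref{le:window} to $u^k=y^k$, $\mathcal E=E$ and $\sigma=0$. Lemma \ref{le:descent} gives \eqref{eq:H1}. Let $x^\circ$ minimize $G_S$, where $S\ne V$. By \eqref{eq:sub}--\eqref{eq:model},
\[
\|y_i-x^\circ\|\le C\|\rho_S(y)\|\quad(i\in S),\qquad |E(y)-G_S(x^\circ)|\le C\|\rho_S(y)\|^2 ,
\]
which gives \eqref{eq:H2}.

Split the times after $T$ into epochs $[a_t,a_{t+1}]$. Put $E^\infty=\lim E(y^k)$, $e_t=E(y^{a_t})-E^\infty$ and $R_t=\|\rho(y^{a_t})\|$. Lemma \ref{le:window} yields
\begin{equation}\label{eq:kl}
e_t-e_{t+1}\ge c\,R_t\,\omega(a_t,a_{t+1}).
\end{equation}
If some $e_t$ or $R_t$ vanishes, the sequence is eventually constant, so assume that none does. By \eqref{eq:model} and continuity of $E$, we have $\Phi(x^k)\to E^\infty$, and $\Phi=E^\infty$ on the compact set of limit points.

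Take $t$ large. If $\Phi(x^{a_t})-E^\infty\ge e_t/2$, the KL inequality and \eqref{eq:sub} give $1/R_t\le C\varphi'(e_t/2)$. Otherwise \eqref{eq:model} gives $e_t/2\le CR_t^2$. In both cases, \eqref{eq:kl} and concavity give
\[
\omega(a_t,a_{t+1})\le C\big(\varphi(e_t/2)-\varphi(e_{t+1}/2)+\sqrt{e_t}-\sqrt{e_{t+1}}\big).
\]
The right side is summable, so $(y^k)$ is a Cauchy sequence.
\end{proof}

\section{Convergence to Local Minimizers}\label{sc:second}

In this section the $f_i$ are $C^2$, and we run the proximal variant from a consistent state $y^0\in\RR^{np}$. Let $F_i:\RR^{np}\to\RR^{np}$ be the step of agent $i$. It changes only block $i$, according to
\begin{equation}\label{eq:step}
y_i^++\nabla f_i(y_i^+)/\beta=y_i+\nabla f_i(y_i)/\beta+\lambda\rho_i(y).
\end{equation}
Call $\lambda$ \emph{regular} if preimages of null sets under every $F_i$ are null.

\begin{lemma}\label{le:regular}
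Every $\lambda\le\frac12$ is regular, and so are all but countably many $\lambda\in(0,1]$. If $r=0$, then $\lambda=1$ is regular for every $\beta>(n-1)\ell$, and for all but countably many other $\beta$.
\end{lemma}

The proof is in Appendix \ref{ap:second}. Following \cite{dd}, a stationary point $x^*$ is a \emph{strict saddle} if it lies on a $C^2$ manifold $\mathcal M$ with these properties:
\begin{enumerate}
\item the restriction of $\Phi$ to $\mathcal M$ is $C^2$ near $x^*$;
\item $\dist(0,\partial\Phi(x))$ is bounded away from zero for $x\notin\mathcal M$ near $x^*$;
\item $H:=\nabla^2(\Phi\circ\psi)(0)$ has a negative eigenvalue, where $\psi$ is a $C^2$ parametrization of $\mathcal M$ with $\psi(0)=x^*$.
\end{enumerate}
For smooth $r$ one takes $\mathcal M=\RR^p$, which gives the usual notion. Put $U=\psi'(0)$ and $H_j=\nabla^2f_j(x^*)$. We call the saddle \emph{nonresonant} if
\begin{equation}\label{eq:res}
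H_S:=H+\frac1n\sum_{j\notin S}U\tran(\beta I-H_j)U\quad\text{is nonsingular whenever }\emptyset\ne S\ne V .
\end{equation}
Let $y^*=(x^*,\dots,x^*)$. In this state, $H_S$ is the Hessian of $G_S\circ\psi$ at $0$, because $\nabla h_j(x^*)=\nabla f_j(x^*)$. By \eqref{eq:mod}, \emph{every strict saddle is nonresonant if $\beta>\beta^\star$}. Since $\det H_S$ is a nonzero polynomial in $\beta$, \emph{a given strict saddle is nonresonant for all but finitely many $\beta$}.

\begin{lemma}\label{le:linear}
Let $x^*$ be a nonresonant strict saddle. Then $\rho$ and the $F_i$ are $C^1$ near $y^*$. Let $\hat\rho$ and $A_i$ be their derivatives at $y^*$. There is a quadratic form $Q$ on $\RR^{np}$ such that:
\begin{enumerate}
\item[(i)] $Q(v)<0$ for some $v$, and $|Q(\delta)|\le C_1\|\hat\rho(\delta)\|^2$ for all $\delta$;
\item[(ii)] the pair $(Q,\hat\rho)$ satisfies \eqref{eq:H2};
\item[(iii)] if $\delta^+=A_i\delta+e$ with $e$ supported on block $i$, then
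\[
Q(\delta)-Q(\delta^+)\ge c\big(\|\hat\rho_i(\delta)\|^2+\|\delta^+-\delta\|^2\big)-C\|e\|^2 .
\]
\end{enumerate}
\end{lemma}

The proof is also in Appendix \ref{ap:second}.

\begin{theorem}\label{th:second}
Let Assumptions \ref{as:walk}--\ref{as:r} hold, let the $f_i$ be $C^2$, let $\beta>\max\{2L,\gamma\}$, and let $\lambda$ be regular. The set of $y^0$ for which $x^k$ converges to a nonresonant strict saddle has Lebesgue measure zero. In particular, if $\beta>\beta^\star$, then for almost every $y^0$ the iterates do not converge to any strict saddle, isolated or not.
\end{theorem}

\begin{proof}
Fix a nonresonant strict saddle. Given $\eta>0$, choose a closed ball $B$ around $y^*$ on which each $F_i-A_i$ is $\eta$-Lipschitz. Let $W_k$ be the closed set of states whose run, started at time $k$, stays in $B$ forever. We first show that $W_k$ is null when $\eta$ is small.

Let $\delta^j$ be the difference of two runs that start in $W_k$, and split the times from $k$ on into epochs. On an epoch $[a,b]$, write $\omega=\omega(a,b)$ for this sequence. We have $\delta^{j+1}=A_{i_j}\delta^j+e^j$, where $e^j$ is supported on block $i_j$ and
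\[
\|e^j\|\le\sigma:=\eta(\|\delta^a\|+\omega).
\]
Lemmas \ref{le:linear} and \ref{le:window} apply. For small $\eta$ we can absorb the term $\eta^2\omega^2$, and obtain
\begin{equation}\label{eq:cone0}
Q(\delta^b)\le Q(\delta^a)-c_2\big(\|\hat\rho(\delta^a)\|^2+\omega^2\big)+C_2\eta^2\|\delta^a\|^2,
\end{equation}
with $c_2,C_2$ independent of $\eta$ and of the epoch.

For $\theta>0$ put $Q_\theta=Q+\theta\|\cdot\|^2$, and suppose $Q_\theta(\delta^a)<0$. Then (i) gives $\|\hat\rho(\delta^a)\|^2\ge\theta\|\delta^a\|^2/C_1$. Also,
\[
\theta\big(\|\delta^b\|^2-\|\delta^a\|^2\big)\le\theta\big(2\omega\|\delta^a\|+\omega^2\big)\le\theta^{3/2}\|\delta^a\|^2+(\theta^{1/2}+\theta)\omega^2 .
\]
Adding this to \eqref{eq:cone0},
\[
Q_\theta(\delta^b)\le Q_\theta(\delta^a)-\Big(\frac{c_2\theta}{C_1}-\theta^{3/2}-C_2\eta^2\Big)\|\delta^a\|^2-\big(c_2-\theta^{1/2}-\theta\big)\omega^2 .
\]
Choose $\theta$ and then $\eta$ so small that both coefficients are positive and $Q_\theta(v)<0$.

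If $Q_\theta(\delta^k)<0$, then $Q_\theta$ decreases from epoch to epoch. So $\|\delta^a\|$ is bounded away from zero at the starts of epochs, and hence $Q_\theta(\delta^a)\to-\infty$. This is impossible, because both runs stay in $B$. Therefore each line parallel to $v$ meets $W_k$ in at most one point, and $W_k$ is null by Fubini's theorem.

By the Lindel\"of property, the interiors of countably many such balls cover the states $y^*$ of all nonresonant strict saddles. If $x^k$ converges to one of these saddles, then $y^k\to y^*$ by Lemma \ref{le:descent} and recurrence. So for one of the balls and some $k$,
\[
y^0\in(F_{i_{k-1}}\circ\cdots\circ F_{i_0})^{-1}(W_k).
\]
These countably many sets are null because $\lambda$ is regular.
\end{proof}

\begin{corollary}\label{co:min}
Let the $f_i$ be $C^2$ and let $\lambda$ be regular, for example $\lambda\le\frac12$. Suppose that $\Phi$ has finitely many stationary points, each a local minimizer or a strict saddle. Then, for almost every $y^0$, the proximal variant converges to a local minimizer in each situation of Theorem \ref{th:first}, with these provisos. In (b), the null set of scalings is enlarged, still independently of the walk. In (c), finitely many $\beta$ are excluded, the walk is independent of $y^0$, and convergence is almost sure. In (a), finiteness may be replaced by the KL property.
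\end{corollary}

\begin{proof}
A bounded sequence with vanishing steps has a connected set of limit points. So Theorem \ref{th:first} gives convergence to one stationary point, and it remains to check \eqref{eq:res}. This was done above for (a) and (c). In (b), rescaling replaces $\beta I$ by $\beta D^{-2}$ in \eqref{eq:res}. The determinant is then a polynomial in $d_1^{-2},\dots,d_p^{-2}$ that is positive when they are all large, so it vanishes only on a null set. Now apply Theorem \ref{th:second}, together with Fubini's theorem in case (c).
\end{proof}

The hypothesis on $\Phi$ is generic. If $\Phi$ is lower semicontinuous, semiconvex and semialgebraic, then for almost every $v\in\RR^p$ the function $\Phi-\langle v,\cdot\rangle$ has finitely many stationary points, each a local minimizer or a strict saddle \cite{dil,dd}.

\section{Threshold Analysis}\label{sc:sharp}

\subsection{The threshold $\beta^\star$ is exact}

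\begin{theorem}\label{th:sharp}
Let $n\ge2$, $0\le\ell\le L$, $\gamma\ge0$ and $\max\{2L,\gamma\}<\beta<\beta^\star$. There are data on $\RR^2$ satisfying Assumptions \ref{as:coer}--\ref{as:r}, a consistent initial state and a recurrent walk for which the proximal variant with $\lambda=1$ has a nonstationary limit point.
\end{theorem}

In the construction, the iterate makes a long detour during each absence of agent $n$, and returns just before that agent is visited.

\begin{proof}
\emph{The data.} Write $x=(\xi,\zeta)$, $X=[0,4]\times[0,1]$, $\eta_m=2^{-m}$ and $b_m=(0,\eta_m)$ for $m\ge0$. Let $g=+\infty$ off $X$. On $X$, let $g$ be the continuous convex function of $\zeta$ that vanishes at $\zeta=0$ and has slope $\eta_m$ on $(\eta_{m+1},\eta_m)$. For $\zeta>0$ and a small $\kappa>0$, put
\[
\phi(\zeta)=\tfrac12-\tfrac32\cos(2\pi\log_2\zeta),\qquad
P(x)=\kappa\zeta^4\big[\kappa+(\xi-\phi(\zeta))^2-\phi_-(\zeta)^2\big],
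\]
where $\phi_\pm=\max\{\pm\phi,0\}$. Set $P=0$ for $\zeta\le0$, and multiply $P$ by a fixed smooth compactly supported function that equals one near $X$. Then $P\ge0$ on $X$. Since $\phi'=O(\zeta^{-1})$ and $\phi''=O(\zeta^{-2})$, the gradient of $P$ is $O(\kappa)$-Lipschitz.

Let $\vartheta=\beta/\beta^\star<1$ and $P_0=\vartheta(P-\frac12\|x\|^2)$. For small $\kappa$, the gradient of $P_0$ is $1$-Lipschitz. Define
\[
f_i=\ell P_0\quad(i<n),\qquad f_n=0,\qquad r=\gamma P_0+\tfrac\beta n\,g .
\]
These data satisfy the assumptions, and $\Phi=\frac\beta n(g+P-\frac12\|x\|^2)$.

\emph{The partial objectives.} Let $S=\{1,\dots,n-1\}$ and $s_n=(b_m,0)$. Then
\[
G_S=\tfrac\beta n\Gamma_m+\text{const},\qquad \Gamma_m:=g+P-\eta_m\zeta-\min_X(g-\eta_m\zeta).
\]
On $X$ we have $\Gamma_m\ge P$, with equality when $\eta_{m+1}\le\zeta\le\eta_m$.

We claim that $b_{m+1}$ is the only stationary point of $\Gamma_m$. At $\zeta=0$, every subgradient has second coordinate at most $-\eta_m$. For $\zeta>0$, stationarity in $\xi$ forces $\xi=\phi_+(\zeta)$, and there $\partial_\zeta P=4\kappa^2\zeta^3$. So the second coordinate is positive if $\zeta>\eta_{m+1}$. If $\zeta<\eta_{m+1}$, it is at most $4\kappa^2\zeta^3-\eta_{m+1}<0$. Finally, $\phi(\eta_{m+1})=-1$, and
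\[
\partial\Gamma_m(b_{m+1})=\big(-\infty,\ 2\kappa\eta_{m+1}^4\big]\times\big[4\kappa^2\eta_{m+1}^3-\eta_{m+1},\ 4\kappa^2\eta_{m+1}^3\big]
\]
contains $0$ in its interior. This proves the claim.

\emph{The walk.} Start from the consistent state with all $y_i=b_0$. Stage $m$ begins with $s_n=(b_m,0)$ and
\begin{equation}\label{eq:stage}
\tfrac{\beta+L}2\textstyle\sum_{i<n}\|y_i-b_m\|^2\le\beta\kappa^2\eta_m^4 ,
\end{equation}
and it visits the agents of $S$ cyclically. If this went on forever, Lemma \ref{le:descent} would give $\rho_S\to0$. By \eqref{eq:sub}, $x^k$ and all $y_i^k$ with $i<n$ would tend to $b_{m+1}$. Since $0$ is interior to $\partial G_S(b_{m+1})$, the vector $\beta(\bar x-b_{m+1})$ would tend to an interior point of $\partial r(b_{m+1})$. So $x^k=b_{m+1}$ exactly after finitely many steps.

Stop at such a time, late enough that \eqref{eq:stage} holds for $m+1$, and visit agent $n$ once. As $f_n=0$, this sets $s_n=(b_{m+1},0)$ and begins stage $m+1$. The resulting walk is recurrent.

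\emph{The detour.} During stage $m$, subtract from $\mathcal L$ and $E$ the additive constant in $G_S$. At the start of the stage, \eqref{eq:model} and \eqref{eq:stage} give $\mathcal L(b_m;s)\le\frac{2\beta}n\kappa^2\eta_m^4$. Hence, until agent $n$ is visited,
\begin{equation}\label{eq:level}
0\le\tfrac\beta nP(x^k)\le E(s^k)\le\tfrac{2\beta}n\kappa^2\eta_m^4 .
\end{equation}
By strong convexity of $\mathcal L(\cdot;s)$, the first iterate of the stage is within $C\kappa\eta_m^2$ of $b_m$. By Lemma \ref{le:descent} and \eqref{eq:level}, each step of $x^k$ has length at most $C\kappa\eta_m^2$. Here $C$ does not depend on $m$ or $\kappa$.

The set of $\zeta\in(\eta_{m+1},\eta_m)$ with $\phi(\zeta)\ge\frac32$ is an interval whose length is a fixed multiple of $\eta_m$. So for small $\kappa$, the second coordinate of some iterate lies in it. At that iterate, \eqref{eq:level} gives $(\xi-\phi(\zeta))^2\le32\kappa\le\frac14$, and thus $\xi\in[1,\frac52]$.

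Letting $m\to\infty$ produces a limit point $(\xi^*,0)$ with $\xi^*\in[1,\frac52]$. Every subgradient of $\Phi$ there has first coordinate $-\beta\xi^*/n\ne0$.
\end{proof}

\subsection{The remaining hypotheses}

\noindent\textbf{Example 1 (The bound $2L$).} Let $r$ be the indicator of $\{0\}$, $f_i=-\frac L2\|x\|^2$ and $\lambda=1$. In a consistent state, each proximal step multiplies $y_i$ by $-L/(\beta-L)$, so consensus fails for $L<\beta\le2L$; compare \cite{tp}. Thus, for $\ell=L$, neither term of $\max\{2L,\beta^\star\}$ can be lowered.

\smallskip
\noindent\textbf{Example 2 (Regularity of $\lambda$).} Let $f_i=0$, $\lambda=1$ and $\beta>n\gamma>0$. Let $r=\frac\gamma2(\xi^2-\zeta^2)$ on $\{|\xi|+|\zeta|\le1\}$ and $r=+\infty$ elsewhere. Suppose all $y_i^0$ are within distance one of $(M,0)$, with $M$ large. Then $x^k=(1,0)$ until every agent has been visited, and at that time all $y_i=(1,0)$. By symmetry, $\zeta=0$ from then on. The only stationary point on that axis is the strict saddle at the origin, and $x^k$ converges to it by Theorem \ref{th:first}. This happens on an open set of starting points, so regularity cannot be omitted from Theorem \ref{th:second}.

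\section{Conclusion}

Walkman needs no statistical model of its walk. Above the exact threshold $\beta^\star$, revisiting every agent is enough for stationarity, and for semialgebraic problems almost any rescaling removes the threshold. With a regular relaxation parameter and a random start, the method converges to a local minimizer of a generic semialgebraic problem, however long the agents stay away.

\appendices

\section{Proof of Lemma \ref{le:descent}}\label{ap:descent}

Consider one step and drop the agent's index. Put $e=x^k-y$, $u=y^+-y$ and $v=(z^+-z)/\beta$. By \eqref{eq:dual}, $u+v=\lambda e$. Expanding the two models at $x^k$,
\begin{align}
h(x^k)-h^+(x^k)&=f(y)-f(y^+)+\langle z^+,u\rangle+\beta\langle u-v,e\rangle-\tfrac\beta2\|u\|^2\notag\\
&\ge-\tfrac{\beta+L}2\|u\|^2+\tfrac\beta\lambda\big(\|u\|^2-\|v\|^2\big).\label{eq:one}
\end{align}
The inequality holds because $z^+$ is $\nabla f(y^+)$ in the proximal variant and $\nabla f(y)$ in the gradient variant. Since $x^{k+1}$ minimizes the new Lagrangian, $E$ decreases by at least $1/n$ times \eqref{eq:one}.

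\emph{Proximal variant.} Let $q=L/\beta<\frac12$. Consistency gives $\|v\|\le q\|u\|$. As $\lambda\le1$, the right side of \eqref{eq:one} is at least $\frac\beta2(1-2q)(1+q)\|u\|^2$. Also $\lambda\|e\|\le(1+q)\|u\|$, which proves the descent inequality. The lower bound on $\Psi=E$ follows from \eqref{eq:model}.

\emph{Gradient variant.} Put $\epsilon_j=z_j-\nabla f_j(y_j)$. For the active agent, $\beta v=-\epsilon$ and $\|\epsilon^+\|\le L\|u\|$. Since $\beta>2L$, there is $\mu>1/\beta$ with $\mu L^2<(\beta-L)/2$. Let $\Psi=E+\frac\mu n\sum_j\|\epsilon_j\|^2$. By \eqref{eq:one},
\[
n\big(\Psi(s^k)-\Psi(s^{k+1})\big)\ge\big(\tfrac{\beta-L}2-\mu L^2\big)\|u\|^2+\big(\mu-\tfrac1\beta\big)\|\epsilon\|^2 .
\]
This is the descent inequality, because $e=u-\epsilon/\beta$. For the lower bound, take $x=x(s)$ and note that
\[
h_j(x)+\mu\|\epsilon_j\|^2-f_j(x)\ge\tfrac{\beta-L}2\|x-y_j\|^2+\langle\epsilon_j,x-y_j\rangle+\mu\|\epsilon_j\|^2\ge c\|\rho_j\|^2,
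\]
since $2\mu(\beta-L)>1$.

In both variants, $\Phi(x^k)$ and $\rho(s^k)$ are therefore bounded. Coercivity bounds $x^k$, and hence $s^k$. Summing the descent inequality gives the two limits. \qed

\section{Proof of Lemma \ref{le:generic}}\label{ap:generic}

We use three standard facts \cite{vdd}. A semialgebraic set of positive measure has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

The set $\mathcal A$ of those $a$ for which some $Z(a,w)$ is infinite is semialgebraic. Suppose that it has positive measure, and select $w(a)$ with $Z(a,w(a))$ infinite. Some coordinate projection of an infinite semialgebraic set contains an interval. So, for some index $j_0$, the pairs $(a,t)$ such that $t$ is the $j_0$th coordinate of a point of $Z(a,w(a))$ contain an open box. On this box, select such a point $x(a,t)$. Shrink the box so that $w$, $x$ and $g\circ x$ are $C^1$.

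Fix $(a,t)$ and let $v=w(a)-\diag(a)x(a,t)\in\partial g(x(a,t))$. By semiconvexity, for large $C$ the function
\[
(a',t')\mapsto g(x(a',t'))-\langle v,x(a',t')\rangle+C\|x(a',t')-x(a,t)\|^2
\]
is minimized at $(a,t)$. Hence $\mathrm d(g\circ x)=\langle v,\mathrm dx\rangle$ there. It follows that
\[
\Gamma(a,t):=g(x)+\tfrac12\textstyle\sum_ja_jx_j^2-\langle w(a),x\rangle,\qquad x=x(a,t),
\]
satisfies
\[
\partial_t\Gamma=0,\qquad \partial_{a_j}\Gamma=\tfrac12x_j^2-\langle\partial_{a_j}w(a),x\rangle .
\]
Thus $\Gamma$ does not depend on $t$, and neither do its partial derivatives in $a$. For fixed $a$, the infinitely many points $x(a,t)$ therefore solve one system of the form
\[
x_j^2=\langle b_j,x\rangle+c_j,\qquad j=1,\dots,p .
\]
On the solution set, these equations reduce every polynomial to a combination of the $2^p$ square-free monomials. Polynomials can take arbitrary values on finitely many points, so there are at most $2^p$ solutions. This is a contradiction. \qed

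\section{Proof of Lemma \ref{le:window}}\label{ap:window}

For a window $[a',b']$ inside the given epoch, write $\Delta=\mathcal E(u^{a'})-\mathcal E(u^{b'})$ and $\omega=\omega(a',b')$. Under concatenation, $\Delta$ is additive and $\omega$ is subadditive. We prove two statements by induction on $m$, with constants that may depend on $m$.
\begin{itemize}
\item[$(A_m)$] For $m<n$, a window using at most $m$ agents has $\Delta\ge c\,\omega^2-C\sigma^2$.
\item[$(B_m)$] For $m\le n$, an $S$-epoch with $|S|=m$ has $\Delta\ge c\big(\omega^2+\max_k\|\rho_S(u^k)\|^2\big)-C\sigma^2$.
\end{itemize}
Statement $(A_0)$ is trivial, and $(B_n)$ proves the lemma.

\emph{$(A_{m-1})$ implies $(B_m)$.} Let $i\in S$, and let $k$ be a visit of $i$ in the $S$-epoch. Cut the epoch at $k$, $k+1$ and $b'-1$. This gives at most four pieces, each of which is a single step or uses fewer than $m$ agents. By \eqref{eq:H1} and $(A_{m-1})$,
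\[
\Delta\ge c\big(\|\rho_i(u^k)\|^2+\omega^2\big)-C\sigma^2 .
\]
For every $j$ in the epoch, $\|\rho_i(u^j)\|\le\|\rho_i(u^k)\|+C\omega$. Averaging over $i\in S$ gives $(B_m)$.

\emph{$(A_{m-1})$ and $(B_m)$ imply $(A_m)$ when $m<n$.} A window using a set $S$ of size $m$ is a run of $S$-epochs followed by a piece that uses fewer agents. The last piece is covered by $(A_{m-1})$, so consider a run of $S$-epochs. All its states agree outside $S$.

Let $R_t$ be the maximum of $\|\rho_S\|^2$ on the $t$th $S$-epoch. By $(B_m)$, that epoch has $\Delta\ge c_0R_t-C_0\sigma^2$. Call it \emph{quiet} if $c_0R_t\le C_0\sigma^2$. Epochs that are not quiet have $\Delta\ge0$.

Take any run of consecutive $S$-epochs. From the start of its first quiet epoch to the end of its last quiet epoch, \eqref{eq:H2} gives $|\Delta|\le C\sigma^2$, whatever happens in between. The remaining epochs are not quiet. So the run has $\Delta\ge-C\sigma^2$.

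Apply this to the runs before and after an epoch $t^*$ that maximizes $R_t$, and apply $(B_m)$ to $t^*$ itself. We get $\Delta\ge c_0R_{t^*}-C\sigma^2$. Finally, \eqref{eq:H2} gives $\omega^2\le2CR_{t^*}$, which proves $(A_m)$. \qed

\section{Proofs of Lemmas \ref{le:regular} and \ref{le:linear}}\label{ap:second}

\begin{proof}[Proof of Lemma \ref{le:regular}]
By the area formula \cite{eg}, a Lipschitz map whose Jacobian is nonsingular almost everywhere pulls null sets back to null sets. The map $y_i\mapsto y_i+\nabla f_i(y_i)/\beta$ is a bi-Lipschitz $C^1$ diffeomorphism. So it suffices to examine the derivative of the right side of \eqref{eq:step} with respect to $y_i$.

The map $y\mapsto\bar x$ is a $C^1$ submersion. Hence, by Rademacher's theorem, $\prox_{r/\beta}$ has a derivative $\Pi$ at $\bar x$ for almost every $y$. Since $\prox_{r/\beta}$ is monotone, $\langle w,\Pi w\rangle\ge0$ for all $w$. With $H_i=\nabla^2f_i(y_i)$ and $K_i=I-H_i/\beta\succ0$, the derivative in question is
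\[
J=(1-\lambda)I+H_i/\beta+\tfrac\lambda n\Pi K_i .
\]
If $\lambda\le\frac12$, then $JK_i^{-1}$ is a positive definite matrix plus $\frac\lambda n\Pi$, so $J$ is nonsingular.

For fixed $y$, $\det J$ is a polynomial in $\lambda$ of degree at most $p$, and it is nonzero at $\lambda=0$. So each $y$ lies in at most $p$ of the sets $\{y:\det J=0\}$ indexed by $\lambda$. Their Gaussian measures sum to at most $p$, and only countably many are positive.

If $r=0$ and $\lambda=1$, then $J=\frac1n\big(I+(n-1)H_i/\beta\big)$. This is nonsingular for $\beta>(n-1)\ell$. For the other $\beta$, the same counting argument applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:linear}]
\emph{Smoothness.} Let $f=\frac1n\sum_jf_j$ and $w^*=x^*-\nabla f(x^*)/\beta$, so that $\prox_{r/\beta}(w^*)=x^*$. For $w$ near $w^*$, the point $x=\prox_{r/\beta}(w)$ is near $x^*$, and $\beta(w-x)+\nabla f(x)\in\partial\Phi(x)$ is small. Hence $x\in\mathcal M$, and $x$ minimizes
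\[
\Theta_w:=\Phi+\big(\tfrac\beta2\|\cdot-w\|^2-f\big)
\]
over $\mathcal M$. Put $K_j=I-H_j/\beta$ and $N=\frac1n\sum_jU\tran K_jU\succ0$. For $w=w^*$, the bracket has zero gradient at $x^*$. So the Hessian of $\Theta_{w^*}\circ\psi$ at $0$ is $W=H+\beta N$. It is positive definite, because $\Theta_{w^*}$ is strongly convex with minimizer $x^*$. By the implicit function theorem, $\prox_{r/\beta}$ is $C^1$ near $w^*$, and its derivative at $w^*$ is
\[
\Pi=\beta UW^{-1}U\tran\succeq0 .
\]
Thus $\rho$ and $F_i$ are $C^1$ near $y^*$. With $\bar\delta=\frac1n\sum_jK_j\delta_j$, we have $\hat\rho_i(\delta)=\Pi\bar\delta-\delta_i$. By \eqref{eq:step}, $A_i$ adds $u=\lambda(I+H_i/\beta)^{-1}\hat\rho_i(\delta)$ to block $i$. Define
\[
Q(\delta)=\frac1n\sum_j\langle\delta_j,K_j\delta_j\rangle-\langle\bar\delta,\Pi\bar\delta\rangle,\qquad\text{so that}\qquad
\nabla_iQ(\delta)=-\tfrac2nK_i\hat\rho_i(\delta).
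\]

\emph{Part (i).} Every quadratic form satisfies $|Q|\le C\|\nabla Q\|^2$, which gives the bound. Take $\xi$ with $\xi\tran H\xi<0$, so that $0<\xi\tran W\xi<\beta\,\xi\tran N\xi$. For $v=(U\xi,\dots,U\xi)$, Cauchy--Schwarz gives
\[
Q(v)=\xi\tran N\xi-\beta\,\xi\tran NW^{-1}N\xi\le\xi\tran N\xi-\beta\frac{(\xi\tran N\xi)^2}{\xi\tran W\xi}<0 .
\]

\emph{Part (ii).} Let $\delta$ be supported on $S$ with $\hat\rho_S(\delta)=0$. Then $\delta_i=U\xi$ for all $i\in S$, where $\xi=\beta W^{-1}U\tran\bar\delta$. So
\[
W\xi=\frac1n\sum_{j\in S}U\tran(\beta I-H_j)U\xi ,
\]
which says $H_S\xi=0$. By \eqref{eq:res}, $\delta=0$. Therefore, if $\delta$ and $\delta'$ agree outside $S$, then $\|\delta-\delta'\|\le C\|\hat\rho_S(\delta)-\hat\rho_S(\delta')\|$. Together with the identity
\[
Q(\delta)-Q(\delta')=\tfrac12\langle\nabla Q(\delta)+\nabla Q(\delta'),\delta-\delta'\rangle,
\]
this gives \eqref{eq:H2}.

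\emph{Part (iii).} Since $\Pi\succeq0$, $\lambda\le1$ and $K_i$ commutes with $H_i$,
\[
Q(A_i\delta)-Q(\delta)\le-\tfrac2n\langle K_i\hat\rho_i(\delta),u\rangle+\tfrac1n\langle u,K_iu\rangle
\le-\tfrac1n\langle u,K_i(I+2H_i/\beta)u\rangle\le-c\|u\|^2 .
\]
The last step uses $\beta>2L$. The norms of $u$ and $\hat\rho_i(\delta)$ are comparable, so $\|\nabla_iQ(A_i\delta)\|\le C\|u\|$. Adding $e$ to block $i$ therefore changes $Q$ by at most $C(\|u\|\|e\|+\|e\|^2)$. Young's inequality and $\|\delta^+-\delta\|\le\|u\|+\|e\|$ complete the proof.
\end{proof}

\end{document}
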